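# Decentralized Control with One-Way Information Sharing: The Optimal Cost of Generic Vector Plants up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average-cost linear quadratic Gaussian (LQG) control with two controllers, where controller 2 (C2) shares its measurements with controller 1 (C1) and receives nothing back. All weights and noise covariances are positive definite. For almost every state matrix, in every dimension, we give an explicit formula for the optimal cost over all measurable strategies, valid up to a constant factor. The factor depends on the state matrix, the state weight and the process noise covariance, but not on the sensors, actuators or input weights. The bound is attained by a strategy in which C1 writes digits into some unstable modes to tell C2 about others. We also determine the best cost of linear time-varying strategies, up to a logarithm. It is at most a constant times the square of the optimal cost, and the exponent two cannot be lowered in general. For these state matrices, linear control is within a constant factor of optimal for all sensors and actuators if and only if there is at most one unstable mode (a real eigenvalue or a conjugate pair).

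## I. Introduction

In a networked control system several controllers act on one plant, and the network decides what each of them knows. When all measurements reach one site, a Kalman filter and a static gain solve the LQG problem. When the information is partially nested, linear strategies remain optimal [2], and the two-controller case has a state-space solution [3]. More general sharing patterns admit a dynamic program on conditional distributions [4], which is usually infinite-dimensional.

Liang, Qi, Zhang and Xie [1] considered a basic pattern that is not partially nested. Both controllers have noisy sensors, and information is shared only from C2 to C1. They derived linear controllers from a maximum principle, and proposed steady-state versions under the assumption that coupled Riccati iterations converge. In this pattern, however, the input of C1 can reach the sensor of C2. Thus C1 can signal through the plant, as in Witsenhausen's counterexample [5]. This leaves two questions: how small can the cost be, and how much of it do linear controllers lose?

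The quantitative answers we know of for such signaling problems concern scalar plants or identical copies of one. In Witsenhausen's problem, linear strategies can lose an unbounded factor [6], lattice strategies lose a bounded factor [7], and the region of linear optimality is now known [8]. The closest work is that of Park and Sahai [9], [10]. They approximate the scalar average-cost problem without sharing within a universal factor. They also show that a single linear controller achieves such a factor when $|A|\le 2.5$. For vector plants there are criteria for stabilizability [11]–[13] and particular signaling designs [14]. We know of no matching bounds on the optimal cost.

This paper gives such bounds for the model of [1]. They rest on an effect that requires two unstable modes. An unstable mode amplifies whatever is written into it. It is therefore a cheap channel from a weak actuator to a noisy sensor, with a limited rate and a long delay. Another unstable mode may be beyond the reach of that actuator and that sensor. It is then a source, with its own rate and a deadline. The optimal cost is governed by the least budget at which the channels can serve all the sources on time.

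Our contributions hold for positive definite weights and noise covariances, under a generic condition on the eigenvalues of $A$ (Assumption 1).

(i) We determine the optimal cost up to a factor that is independent of the sensors, actuators and input weights (Theorem 1). Unlike the factor in [9], [10], ours depends on the plant.

(ii) We determine the best linear cost up to a further logarithm, allowing time variation and unlimited memory (Theorem 2).

(iii) We show that linear control loses a bounded factor for plants with at most one unstable mode, and can lose a polynomial factor for all others. The linear cost is at most quadratic in the optimal cost. This is attained up to a logarithm by two-dimensional plants with eigenvalues arbitrarily close to one (Corollary 1).

Several tools come from earlier work. The view of a state as a stack of moving digits follows [9]. Embedding a message in an unstable state through a Cantor set is due to Sahai and Mitter [15]. Our quantizer is a variant of that of Nair and Evans [16], and our linear signaling rule follows Schalkwijk and Kailath [17]. The double counting in Appendix A is a delay-limited relative of the conservation law in [18].

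*Notation:* A prime denotes transposition, and $\|M\|$ is the spectral norm. Logarithms are natural, $h$ is differential entropy, and $I(\cdot\,;\cdot)$ is mutual information. For random vectors,
$$\|Z\|_p=(\mathbb E|Z|^p)^{1/p},\qquad \langle Z\rangle^2=\limsup_{N\to\infty}\frac1N\sum_{k<N}\mathbb E|Z_k|^2 .$$
The seminorm $\langle\cdot\rangle$ is invariant under time shifts. We write $z_{<k}$ and $z_{[k,l)}$ for segments of a sequence.

## II. Problem Formulation and Preliminaries

Consider the system
$$x_{k+1}=Ax_k+B^1u^1_k+B^2u^2_k+\omega_k,\qquad y^1_k=H^1x_k+v^1_k,\qquad y^2_k=H^2x_k+v^2_k, \tag{1}$$
with $x_k\in\mathbb R^m$. The initial state and all noises are independent and Gaussian. The noises have zero mean and covariances $Q_\omega,Q_{v^1},Q_{v^2}>0$. Let $u$, $y$, $v$ and $H$ be obtained by stacking, and put $B=[B^1\ B^2]$ and $Q_v=\mathrm{diag}(Q_{v^1},Q_{v^2})$.

A *strategy* makes $u^1_k$ a measurable function of $y_{\le k}$ and $u^2_k$ a measurable function of $y^2_{\le k}$. In particular, C1 can reproduce every computation of C2. The cost is
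$$J=\limsup_{N\to\infty}\frac1N\sum_{k<N}\mathbb E[x_k'Qx_k+u_k'Ru_k], \tag{2}$$
where $Q>0$ and $R=\mathrm{diag}(R^1,R^2)>0$. Let $J^*$ be its infimum over all strategies. Let $J^L$ be its infimum over *linear* strategies, meaning those in which every input is an affine function of the available history.

We call $(A,Q,Q_\omega)$ the *plant data* and $(B^1,B^2,R^1,R^2,H^1,H^2,Q_{v^1},Q_{v^2})$ the *controller data*. The letters $c,C$ denote positive constants that depend only on the plant data. They do not depend on the controller data, the input and output dimensions, or the law of $x_0$. We write $a\asymp b$ if $cb\le a\le Cb$. We write $Z_n=O(a)$ if $\limsup_n\|Z_n\|_2\le Ca$.

**Problem 1.** Estimate $J^*$ and $J^L$ uniformly in the controller data, and find strategies that attain the estimates.

A *mode* $i$ is a real eigenvalue $\lambda_i$, with $d_i=1$, or a conjugate pair $\lambda_i,\bar\lambda_i$, with $d_i=2$. Put $\alpha_i=\log|\lambda_i|$ and $\mathcal U=\{i:\alpha_i>0\}$. The *entropy* of a set $\mathcal S\subset\mathcal U$ is $\mathcal E(\mathcal S)=\sum_{i\in\mathcal S}d_i\alpha_i$.

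**Assumption 1.** The eigenvalues of $A$ are simple, nonzero and off the unit circle. Moreover, $\sum_{i\in\mathcal U}n_i\alpha_i\ne0$ for all integers $|n_i|\le d_i$ that are not all zero.

This holds for Lebesgue-almost every $A$, and it is in force throughout. Let $\gamma>0$ be the least absolute value of these sums.

We fix real coordinates in which $A$ is block diagonal. Let $x^{(i)}=\Pi_ix$ be the coordinates of mode $i$. We regard $x^{(i)}$ as a real or complex number, on which $A$ acts as multiplication by $\lambda_i$. Define the modal gains
$$\begin{aligned}
b_i&=\|\Pi_iB^1(R^1+B^{1\prime}B^1)^{-1/2}\|, &\bar b_i&=\|\Pi_iB(R+B'B)^{-1/2}\|,\\
g_i&=\|(Q_{v^2}+H^2H^{2\prime})^{-1/2}H^2\Pi_i'\|, &\bar g_i&=\|(Q_v+HH')^{-1/2}H\Pi_i'\|.
\end{aligned}$$
The identity $B(R+B'B)^{-1}B'=I-(I+BR^{-1}B')^{-1}$ shows that $b_i\le\bar b_i\le1$. Likewise $g_i\le\bar g_i\le1$. Each mode has four costs in $[1,\infty]$:
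$$J^c_i=(\bar b_i\bar g_i)^{-2},\quad J^w_i=(b_i\bar g_i)^{-2},\quad J^r_i=(\bar b_ig_i)^{-2},\quad J^d_i=(b_ig_i)^{-2}. \tag{3}$$
The letters stand for centralized control, writing, reading and direct signaling. Set
$$J^c=\max\Big\{1,\ \max_{i\in\mathcal U}J^c_i\Big\},\qquad J^d=\min_{\text{all modes }i}J^d_i .$$

Fix a finite level $\tau\ge1$. An unstable mode is *writable* if $J^w_i\le\tau$ and *readable* if $J^r_i\le\tau$. It is a *carrier* if it is both, and *hidden* if it is neither. Its *latency* and *deadline* are
$$\ell_i=\frac{\log(J^d_i/\tau)}{2\alpha_i},\qquad \delta_i=\frac{\log(\tau/J^c_i)}{2\alpha_i}. \tag{4}$$
The level $\tau$ is *feasible* if $\tau\ge J^c$ and, in addition, either $\tau\ge J^d$ or
$$\mathcal E(\{j\text{ hidden}:\delta_j\le t\})\le\mathcal E(\{i\text{ carrier}:\ell_i\le t\})\quad\text{for all real }t. \tag{5}$$
Define
$$\mathcal J=\inf\{\tau:\tau\text{ is feasible}\},\qquad 
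\mathcal J^L=\max\Big\{J^c,\ \min\Big\{J^d,\ \max_{j\in\mathcal U}\min(J^w_j,J^r_j)\Big\}\Big\}, \tag{6}$$
with $\inf\emptyset=\infty$ and $\max\emptyset=1$. Thus $\mathcal J^L$ is the least $\tau\ge J^c$ at which $\tau\ge J^d$ or no mode is hidden.

**Remark 1.** With budget $\tau$, C1 can move mode $i$ by about $b_i\sqrt\tau$. The latency is the time this amplitude needs to grow to $1/g_i$, where C2 sees it. The deadline is the time in which a deviation grows from $1/\bar g_j$, where C1 sees it, to $\bar b_j\sqrt\tau$, the largest size that the two actuators can afford to cancel.

**Remark 2.** Join a carrier $i$ to a hidden mode $j$ when $\ell_i\le\delta_j$, that is, when
$$\tau\ge J_{ij}:=(J^d_i)^{\alpha_j/(\alpha_i+\alpha_j)}(J^c_j)^{\alpha_i/(\alpha_i+\alpha_j)}.$$
Condition (5) says that no set of hidden modes has more entropy than its set of neighbors. Feasibility is therefore monotone in $\tau$. If $\mathcal J$ is finite, it is itself feasible and equals one of the numbers $J^c,J^d,J^w_i,J^r_i,J_{ij}$. No Riccati iteration is needed to compute it.

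We will use the standard bound
$$h(Z)\le\tfrac12\log\det(2\pi\Sigma)+\tfrac12\mathbb E[Z'\Sigma^{-1}Z]\qquad(\Sigma>0). \tag{7}$$

## III. Approximately Optimal Control Design

The first three lemmas supply the parts of the controller. Their constants may also depend on a block length $T$, which will be chosen in terms of $A$ alone. We begin by separating the modes.

**Lemma 1.** Let $T\ge2m$, $X_n=x_{(n+1)T}$ and $\Lambda_i=\lambda_i^T$. The controllers can realize the sampled system
$$\begin{gathered}
X^{(i)}_{n+1}=\Lambda_iX^{(i)}_n+U^{(i)}_n+V^{(i)}_n+W^{(i)}_n,\\
\bar Y^{(i)}_n=X^{(i)}_n+\bar N^{(i)}_n/\bar g_i,\qquad Y^{(i)}_n=X^{(i)}_n+N^{(i)}_n/g_i .
\end{gathered}\tag{8}$$
Here C1 sees $\bar Y$ and $Y$ and chooses $U$, while C2 sees $Y$ and chooses $V$. An input or measurement whose gain is zero is omitted. The variables $W_n,\bar N_n,N_n$ are centered Gaussian, have variance at most $C$, and do not depend on the strategy. The expected cost of block $n$ is at most
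$$C\Big(1+\|X_n\|_2^2+\sum_i\|U^{(i)}_n\|_2^2/b_i^2+\sum_i\|V^{(i)}_n\|_2^2/\bar b_i^2\Big). \tag{9}$$

*Proof.* Fix a mode $i$ and a scalar $a$, real if $d_i=1$. Since the eigenvalues are simple, there is a real polynomial $\pi(s)=\sum_{r<m}\pi_rs^r$ that equals $a$ at $\lambda_i$ and vanishes on the other modes. Its coefficients satisfy $|\pi_r|\le C|a|$.

The first $T$ steps are idle. Afterwards, inputs are applied only in the first $m$ steps of each block. Choose $f$ with $f'(R^1+B^{1\prime}B^1)f=1$ and $|\Pi_iB^1f|=b_i$. Apply $u^1=\pi_rf$ at step $m-1-r$ of the block, for $r<m$. This adds $A^{T-m}\pi(A)B^1f$ to the next sample. That vector equals $\lambda_i^{T-m}a\,\Pi_iB^1f$ in mode $i$ and is zero elsewhere. So any $U^{(i)}$ can be produced with
$$u^{1\prime}R^1u^1+|B^1u^1|^2\le C|U^{(i)}|^2/b_i^2$$
at each step. The same construction with $(B,R)$ produces $V^{(i)}$. C1 can apply its share of that input because it knows $V$. Superposition gives the state equation and (9).

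For the measurements, multiply $y^2$ by $(Q_{v^2}+H^2H^{2\prime})^{-1/2}$. This gives $\tilde y=\tilde Hx+\tilde v$ with $\|\tilde H\|\le1$ and $\mathrm{Cov}\,\tilde v\le I$. Choose a unit vector $f$ such that $\kappa=\Pi_i\tilde H'f$ has modulus $g_i$. Let $k,\dots,k+m-1$ be the last $m$ steps of a block, which are free of inputs. Then $\sum_r\pi_rf'\tilde y_{k+r}$ equals $\mathrm{Re}(\bar\kappa a x^{(i)}_k)$ plus Gaussian noise of size at most $C|a|$. Suitable choices with $|a|=1/g_i$ give each real coordinate of $x_k^{(i)}$. Multiplication by $\lambda_i^m$ gives $Y^{(i)}$. Using $y$ in place of $y^2$ gives $\bar Y^{(i)}$. ∎

The next lemma compresses a hidden mode to nearly its entropy.

**Lemma 2.** Let $j\in\mathcal U$ and $L=|\Lambda_j|$. Let $\sigma_{n+1}=\Lambda_j\sigma_n+\xi_n$, where $\sigma_0$ is Gaussian and the $\xi_n$ are centered Gaussian with variance at most $C$, not necessarily independent. There is a causal encoder that emits one symbol per block from an alphabet of size at most $C_0L^{d_j}(1+\log L)$, with $C_0$ absolute, and has the following property.

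Let $D\ge0$ be an integer and $\vartheta>1$ a constant. Suppose that in block $n$ a receiver guesses the symbols of index less than $n-D$. Suppose that, for every $k\ge0$, the probability of an error among the indices $\le n-D-1-k$ is at most $Ce^{-c\vartheta^k}$. Then the receiver can form $\check\sigma_n$ with $\sigma_n-\check\sigma_n=O(L^D)$.

*Proof.* Start from $\hat\sigma_0=0$ and $\rho_0=1$, and put $\Delta_n=\sigma_n-\hat\sigma_n$.

- If $|\Delta_n|>2L\rho_n$, emit an overflow symbol. Set $\hat\Delta_n=0$ and $\tilde\rho_n=2L^2\rho_n$.
- Otherwise, take the least integer $s\ge0$ with $|\Delta_n|\le r:=2^s\rho_n$. Emit $s$ and the point $p$ nearest to $\Delta_n/r$ in a fixed $1/(4L)$-net of the unit ball. Set $\hat\Delta_n=rp$ and $\tilde\rho_n=r/4$.

Update by $\hat\sigma_{n+1}=\Lambda_j(\hat\sigma_n+\hat\Delta_n)$ and $\rho_{n+1}=\tilde\rho_n+1$. The net can be chosen with at most $(1+8L)^{d_j}$ points, and $2^s\le4L$. This gives the alphabet size.

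The function $\Phi(\Delta,\rho)=\max(\rho,|\Delta|^2/\rho)$ is subadditive and is at least $|\Delta|$. Write $\Phi_n=\Phi(\Delta_n,\rho_n)$. The value $\Phi(\Lambda_j(\Delta_n-\hat\Delta_n),\tilde\rho_n)$ is $|\Delta_n|^2/(2\rho_n)$ in the first case and $r/4$ in the second. Both are at most $\Phi_n/2$. Hence
$$\Phi_{n+1}\le\Phi_n/2+1+|\xi_n|^2 .$$
It follows that $\|\Phi_n\|_4$ is bounded and $\limsup_n\|\Phi_n\|_4\le C$.

The receiver runs the same updates on its guesses and obtains $\sigma^\circ$ in place of $\hat\sigma_{n-D}$. It sets $\check\sigma_n=\Lambda_j^D\sigma^\circ$, or zero if $n\le D$. Whatever the symbols are, the updates satisfy $\rho_{l+1}\le3L^2\rho_l$ and $|\hat\Delta_l|\le4L\rho_l$. So if the first wrong symbol has index $l=n-D-1-k$, then $|\hat\sigma_{n-D}-\sigma^\circ|\le C^{k+1}\rho_l$. By the Cauchy–Schwarz inequality,
$$\|\hat\sigma_{n-D}-\sigma^\circ\|_2^2\le\sum_{k<n-D}C^{k+1}\|\Phi_{n-D-1-k}\|_4^2\,e^{-c\vartheta^k/2}.$$
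The upper limit of this sum is at most $C$, by dominated convergence. The claim follows from
$$\sigma_n-\check\sigma_n=\Lambda_j^D(\Delta_{n-D}+\hat\sigma_{n-D}-\sigma^\circ)+\sum_{r<D}\Lambda_j^r\xi_{n-1-r}.\qquad∎$$

A carrier delivers symbols with the reliability that Lemma 2 requires.

**Lemma 3.** Let $i$ be a carrier at level $\tau$, and let $\mathcal A_i=\{a\in\mathbb Z^{d_i}:|a|\le(|\Lambda_i|-1)/4\}$. Suppose C1 has a digit $a_n\in\mathcal A_i$ in each block $n$. Whatever $V$ is, C1 can send these digits with $U^{(i)}_n=O(b_i\sqrt\tau)$. For nonnegative integers $D\ge\ell_i/T$ and $k$, the guesses of C2 in block $n$ contain an error among the indices $\le n-D-1-k$ with probability at most $C\exp(-c|\Lambda_i|^{2k})$.

*Proof.* Drop the index $i$ and put $\beta=b\sqrt\tau$. Define
$$Z_{n+1}=\Lambda Z_n+V_n,\qquad p_{n+1}=\Lambda p_n+a_n,\qquad Z_0=p_0=0 .$$
Both controllers know $Z_n$. C1 applies $U_n=\beta p_{n+1}-\Lambda(\bar Y_n-Z_n)$. Then
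$$X_{n+1}-Z_{n+1}=\beta p_{n+1}+W_n-\Lambda\bar N_n/\bar g .$$
Thus $U_n=\beta a_n+O(1/\bar g)$. This is $O(\beta)$ because the mode is writable.

For $n\ge1$, C2 knows $Y_n-Z_n=\beta p_n+\tilde N_n/g$, where $\tilde N_n$ is centered Gaussian with variance at most $C$. It selects the digit string whose value of $\beta p_n$ is nearest. Two strings that first differ at index $n-1-r$ have values of $p_n$ at distance at least
$$|\Lambda|^r-\frac{|\Lambda|-1}{2}\sum_{l<r}|\Lambda|^l\ge\frac{|\Lambda|^r}{2}.$$
Since $g\beta=|\Lambda|^{-\ell/T}$, a first error with $r\ge D+k$ forces $|\tilde N_n|\ge|\Lambda|^k/4$. The Gaussian tail bound finishes the proof. ∎

For the lower bounds we reveal part of the noise to both controllers. What remains is a system whose source noise is independent across modes and whose source strengths we may choose.

**Lemma 4.** A strategy of finite cost $J$ satisfies $J\ge cJ^c$. Moreover, there is a constant $c_1\in(0,1]$ with the following property. Choose $0\le q_i\le c_1/\bar g_i$ for $i\in\mathcal U$, and $q_i=0$ for stable $i$. On an extension of the probability space there are a $\sigma$-field $\mathcal G$ and square-integrable processes
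$$s_{k+1}=As_k+\mu_k+w_k,\qquad z_k=Gs_k+\nu_k,\qquad s_0=0, \tag{10}$$
such that:

(a) The variables $w^{(i)}_k\sim N(0,q_i^2I)$ and $\nu_k\sim N(0,I_{m_0})$, where $m_0\le m$, are independent of each other and of $\mathcal G$.

(b) The input $\mu_k$ is determined by $(\mathcal G,w_{\le k},z_{\le k})$, and $\|G\Pi_i'\|\asymp g_i$.

(c) With $\hat s_k=\mathbb E[s_k\mid\mathcal G,z_{<k}]$ and $e_k=s_k-\hat s_k$,
$$\langle\mu^{(i)}\rangle\le Cb_i\sqrt J\quad\text{for all }i,\qquad\langle e^{(i)}\rangle\le C\bar b_i\sqrt J\quad\text{for }i\in\mathcal U. \tag{11}$$

For a linear strategy, these processes and the generators of $\mathcal G$ are jointly Gaussian. If the expected stage cost converges, (11) also holds with $\limsup_k\|\cdot\|_2$ in place of $\langle\cdot\rangle$.

*Proof.* **Step 1: moment bounds.** We have $J\ge\mathrm{tr}(QQ_\omega)\ge c$. Since $Bu_k=x_{k+1}-Ax_k-\omega_k$,
$$\langle(R+B'B)^{1/2}u\rangle\le C\sqrt J. \tag{12}$$
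Independence of $\omega_k$ from the past gives $\langle\lambda_ix^{(i)}+\Pi_iBu\rangle\le\langle x^{(i)}\rangle$. For $i\in\mathcal U$ the triangle inequality then yields
$$\langle x^{(i)}\rangle\le\frac{\langle\Pi_iBu\rangle}{|\lambda_i|-1}\le C\bar b_i\sqrt J. \tag{13}$$

**Step 2: splitting the process noise.** Let $n_1,n_2,\dots$ be independent $N(0,\epsilon^2I_m)$ vectors. Let $\zeta$ be an independent $N(0,\epsilon^2I)$ vector on the unstable subspace. For a small constant $\epsilon\le1$, the covariance of the sequence $(\zeta+n_1,\ n_2-An_1,\ n_3-An_2,\dots)$ is dominated by that of $(\omega_0,\omega_1,\dots)$. So we may construct $\omega$ as this sequence plus an independent Gaussian sequence $\omega^\circ$.

Put $\mathcal G_0=\sigma(x_0,v_0,\omega^\circ)$. For $k\ge1$,
$$x_k=\phi_k+\chi_k+\zeta_k+n_k,\qquad\zeta_k=A^{k-1}\zeta,$$
where $\phi_k$ is $\mathcal G_0$-measurable and $\chi_k$ is the response to the inputs.

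**Step 3: an auxiliary filter.** For $i\in\mathcal U$ choose $g^*_i\in(0,1]$ with $g_i^*\ge\bar g_i$. Let $\Gamma=\mathrm{diag}(g_i^*I_{d_i})$ on the unstable subspace. Consider the input-free measurement $H\zeta_k+Hn_k+v_k$. Whiten its noise by a block-triangular transformation that starts with the block of C2. Append a fictitious measurement of $\Gamma\zeta_k$ in independent standard noise. The result is
$$o_k=F\zeta_k+\text{standard white noise},\qquad F=[F_2'\ \ F_1'\ \ \Gamma]'.$$
Here $F_2$ consists of the unstable columns of $G_0=(Q_{v^2}+\epsilon^2H^2H^{2\prime})^{-1/2}H^2$. The definitions of the gains give
$$g_i\le\|G_0\Pi_i'\|\le g_i/\epsilon,\qquad F'F\le C\Gamma^2 .$$

The Kalman predictor of $\zeta_k$ obeys $\hat\zeta_{k+1}=A\hat\zeta_k+AP_kF'\iota_k$. Its innovations $\iota_k$ are independent and have covariance at least $I$. On the unstable subspace, the filtering covariance satisfies
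$$P_k^{-1}=\epsilon^{-2}(A^{1-k})'A^{1-k}+\sum_{r<k}(A^{-r})'F'FA^{-r}\le C\Gamma^2 \tag{14}$$
for all $k$ from some $k_0$ on.

By induction, $y_{\le k}$ and $u_{\le k}$ are determined by $(\mathcal G_0,\iota_{\le k})$. Hence
$$\bar s_k:=\phi_k+\chi_k+\hat\zeta_k=\mathbb E[x_k\mid\mathcal G_0,\iota_{<k}].$$
By (14), the error of this estimate in mode $i$ has size at least $c/g^*_i$. With (13), this gives $\bar b_ig^*_i\sqrt J\ge c$. Letting $g_i^*\downarrow\bar g_i$ shows that $\bar g_i>0$ and $J\ge cJ^c$. From now on take $g_i^*=\bar g_i$.

**Step 4: splitting the innovations.** Let $\nu_k$ be standard Gaussian on the range of $G_0$, and let $w_k$ be as in (a). For $k\ge k_0$ set
$$\iota^a_k=\big(c_1\nu_k,\ \ 0,\ \ \Gamma^{-1}(P_k^{-1}A^{-1}w_k-c_1F_2'\nu_k)\big).$$
Then $AP_kF'\iota_k^a=w_k$. The matrices $\Gamma^{-1}P_k^{-1}\Gamma^{-1}$ and $\Gamma^{-1}F_2'$ have norm at most $C$. Also $\Gamma$ commutes with $A$, and $\mathrm{Cov}(\Gamma w_k)\le c_1^2I$. So $\mathrm{Cov}\,\iota^a_k\le I$ if $c_1$ is a small constant.

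We can therefore realize $\iota_k=\iota^a_k+\iota^b_k$, with Gaussian $\iota^b_k$, so that $\mathcal G_0$, $\iota_{<k_0}$ and all the $w_k,\nu_k,\iota^b_k$ are independent. Let $\mathcal G$ be generated by $\mathcal G_0$, $\iota_{<k_0}$ and all the $\iota^b_k$.

**Step 5: removing the common inputs.** Put $\mathcal Y_k=\mathcal G\vee\sigma(y^2_{\le k})$ and $\tilde u_k=u^1_k-\mathbb E[u^1_k\mid\mathcal Y_k]$. Set
$$\mu_k=B^1\tilde u_k=Bu_k-\mathbb E[Bu_k\mid\mathcal Y_k].$$
By (12), $\langle(R^1+B^{1\prime}B^1)^{1/2}\tilde u\rangle\le C\sqrt J$. This gives the first bound in (11).

Restart the clock at $k_0$, and define $s$ and $z$ by (10) with $G=G_0/c_1$. The difference $\bar s_k-s_k$ is $\mathcal Y_{k-1}$-measurable. The whitened measurement of C2 equals $G_0\bar s_k+c_1\nu_k$ plus a $\mathcal G$-measurable term. It therefore differs from $c_1z_k$ by a $\mathcal Y_{k-1}$-measurable term, and induction gives $\mathcal Y_k=\mathcal G\vee\sigma(z_{\le k})$. Consequently
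$$\|e_k^{(i)}\|_2\le\|\bar s_k^{(i)}\|_2\le\|x^{(i)}_k\|_2,$$
and (13) gives the second bound in (11).

Finally, $\mu_k$ is determined by $(\mathcal G,w_{\le k},\nu_{\le k})$. By induction, these generate the same $\sigma$-field as $(\mathcal G,w_{\le k},z_{\le k})$, which proves (b). Every operation above preserves joint Gaussianity. If the stage cost converges, the same estimates apply to the seminorm $\limsup_k\|\cdot\|_2$. ∎

We can now state the main result.

**Theorem 1.** Under Assumption 1, there are constants $c,C>0$, depending only on $(A,Q,Q_\omega)$, such that for all controller data
$$c\,\mathcal J\le J^*\le C\,\mathcal J .$$
If $\mathcal J<\infty$, a strategy built from Lemmas 1–3 attains the upper bound and keeps the state bounded in mean square.

*Proof.* See Appendix A. ∎

Linear strategies cannot exploit the carriers in this way.

**Theorem 2.** Under Assumption 1, for all controller data,
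$$\frac{c\,\mathcal J^L}{\log(e\mathcal J^L)}\le J^L\le C\,\mathcal J^L,$$
where the left side is read as $\infty$ if $\mathcal J^L=\infty$. A linear strategy whose expected stage cost converges, such as a stabilizing time-invariant one, has $J\ge c\,\mathcal J^L$.

*Proof.* See Appendix B. ∎

**Corollary 1.** Fix plant data that satisfy Assumption 1.

(a) For all controller data, $J^L\le C(J^*)^2$.

(b) The ratio $J^L/J^*$ is bounded over all controller data with $J^*<\infty$ if and only if $A$ has at most one unstable mode.

(c) Suppose there are $i,j\in\mathcal U$ with $\alpha_i>\alpha_j$ and $d_i\ge d_j$. Then there are controller data, indexed by $0<\varepsilon\le1/2$, with
$$J^*\asymp\varepsilon^{-2},\qquad J^L\ge c\,\varepsilon^{-4}/\log(1/\varepsilon).$$

*Proof.* Clearly $\mathcal J\le\mathcal J^L$. If the inequality is strict, there is a hidden mode at level $\mathcal J$ and (5) holds. So there is also a carrier $i$, and
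$$\mathcal J^L\le J^d_i\le J^w_iJ^r_i\le\mathcal J^2 .$$
This proves (a). It also shows that $\mathcal J=\mathcal J^L$ when there is at most one unstable mode.

If there are at least two, Assumption 1 lets us choose $i,j\in\mathcal U$ with $d_i\alpha_i>d_j\alpha_j$. Take $B^2=H^1=I$, $R=I$, $Q_v=I$ and $H^2=\varepsilon\Pi_i$. Let $B^1$ be block diagonal, equal to $\varepsilon I$ on mode $i$, zero on mode $j$, and $I$ elsewhere. Mode $j$ is always hidden, and only mode $i$ can be a carrier. All other unstable modes are writable from level 4 on. Hence
$$\mathcal J^L\asymp\varepsilon^{-4},\qquad\mathcal J\asymp\max\{\varepsilon^{-2},\ \varepsilon^{-4\alpha_j/(\alpha_i+\alpha_j)}\}.$$
This proves (b) and (c). ∎

**Remark 3.** The steady-state controllers of [1] are linear. Whenever they exist for the data just constructed, they lose an unbounded factor as $\varepsilon\to0$. The costate equations of [1] do not detect this loss, because they hold the information of C2 fixed while the input of C1 is varied.

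## IV. Numerical Examples

Take identity weights and noise covariances, and
$$A=\mathrm{diag}(2,3,\lambda),\qquad B^1=\varepsilon\,[1\ \ 1\ \ 0]',\qquad H^2=\varepsilon\,[1\ \ 1\ \ 0],\qquad B^2=H^1=I_3 .$$
Assumption 1 holds for $\lambda>1$ outside $\{3/2,2,3,6\}$. Only C1 sees the third mode, and only C2 can move it.

The first two modes become carriers at a level of order $\varepsilon^{-2}$. Direct signaling has cost of order $\varepsilon^{-4}$. The carrier with eigenvalue $a\in\{2,3\}$ meets the deadline from a level of order $\varepsilon^{-4\log\lambda/\log(a\lambda)}$ on. Theorem 1 gives the following orders as $\varepsilon\to0$, with $\lambda$ fixed.

| Range of $\lambda$ | How C2 learns the third mode | Order of $J^*$ |
|---|---|---|
| $1<\lambda<3$ | through the faster carrier | $\varepsilon^{-2}$ |
| $3<\lambda<6$ | through both carriers | $\varepsilon^{-4\log\lambda/\log(2\lambda)}$ |
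| $\lambda>6$ | by direct signaling | $\varepsilon^{-4}$ |

For $\lambda=5$ the exponent is $4\log_{10}5\approx2.796$. In all three ranges, Theorem 2 places $J^L$ between $c\,\varepsilon^{-4}/\log(1/\varepsilon)$ and $C\varepsilon^{-4}$.

Large eigenvalues are not needed for the gap. Corollary 1(c) applies, for example, to $A=\mathrm{diag}(1.02,1.01)$. By contrast, the scalar plant in the example of [1] lies on the bounded side of Corollary 1(b).

## V. Conclusion

For generic state matrices and positive definite weights and noise covariances, the optimal cost under one-way sharing is determined up to a plant-dependent factor by the matching condition (5). Linear strategies cannot use this matching, and their cost can be nearly the square of the optimum. We have not estimated the constants, and those produced by the proofs deteriorate as $A$ approaches the set excluded by Assumption 1. The behavior on that set, and the logarithm in Theorem 2, remain open.

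## Appendix A: Proof of Theorem 1

If $\mathcal U$ is empty, then $\mathcal J=\mathcal J^L=1$ and both theorems follow from the zero input and Lemma 4. We assume from now on that $\mathcal U$ is nonempty.

### Upper bound

Let $\tau$ be feasible. By (9), it suffices to obtain
$$X_n=O(\sqrt\tau),\qquad U^{(i)}_n=O(b_i\sqrt\tau),\qquad V^{(i)}_n=O(\bar b_i\sqrt\tau).$$
We treat the modes of (8) one at a time and drop the mode index. Inputs that are not mentioned are zero.

A *stable* mode needs no input, and $X_n=O(1)$.

For a *writable mode that is not readable*, take $U_n=-\Lambda\bar Y_n$. Then $X_n$ and $U_n$ are $O(1/\bar g)$, and $1/\bar g\le b\sqrt\tau$.

For a *readable* mode, take $V_n=-\Lambda Y_n$, so that
$$X_{n+1}=U_n+W_n-\Lambda N_n/g. \tag{15}$$
Here $1/g\le\bar b\sqrt\tau$. Hence $X_n$ and $V_n$ are $O(\bar b\sqrt\tau)$ for any signaling input $U_n=O(b\sqrt\tau)$.

For a *hidden* mode $j$, let $Z_{n+1}=\Lambda Z_n+V_n$ with $Z_0=0$. C1 knows $\sigma_n=\bar g(\bar Y_n-Z_n)$, which obeys
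$$\sigma_{n+1}=\Lambda\sigma_n+\xi_n,\qquad\xi_n=\bar gW_n+\bar N_{n+1}-\Lambda\bar N_n .$$
Suppose C2 has an estimate with
$$\sigma_n-\check\sigma_n=O(e^{\alpha_j\delta_j}). \tag{16}$$
Note that $e^{\alpha_j\delta_j}=\bar b\bar g\sqrt\tau\ge1$. Take $V_n=-\Lambda(Z_n+\check\sigma_n/\bar g)$. Then $V_n=-\Lambda X_n+O(\bar b\sqrt\tau)$, so $X_n$ and $V_n$ are $O(\bar b\sqrt\tau)$. It remains to obtain (16).

**Case 1: $\tau\ge J^d_i$ for some mode $i$.** Take $T=2m$. Mode $i$ is not hidden, and $1/g_i\le b_i\sqrt\tau$. Run it by rule (15), whether it is stable or not. Then $g_iY^{(i)}_{n+1}$ equals $g_iU^{(i)}_n$ plus Gaussian noise of variance at most $C$.

Stack the processes $\sigma$ of all hidden modes into one vector, with block-diagonal dynamics $\Lambda$. Start with $\check\sigma_n=0$ for $n<m$. For each multiple $n$ of $m$, C1 sends the real entries of $\sigma_n-\check\sigma_n$ as the values of $g_iU^{(i)}$ in blocks $n,\dots,n+m-1$. In block $n+m$, C2 knows $\sigma_n$ up to noise of variance at most $C$. It multiplies this estimate by $\Lambda^{m+r}$ to form $\check\sigma_{n+m+r}$, for $0\le r<m$.

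Thus $\sigma_n-\check\sigma_n=O(1)$, which gives (16). Also $U^{(i)}_n=O(1/g_i)=O(b_i\sqrt\tau)$.

**Case 2: $\tau<J^d$ and (5) holds.** Use the bipartite graph of Remark 2. Let $\mathcal D$ be a nonempty set of hidden modes and $\mathcal N$ its set of neighbors. These sets are disjoint, so (5) and Assumption 1 give $\mathcal E(\mathcal D)+\gamma\le\mathcal E(\mathcal N)$. Therefore
$$\sum_{j\in\mathcal D}(d_j\alpha_j+\gamma/m)\le\sum_{i\in\mathcal N}(d_i\alpha_i-\gamma/m).$$
The supply–demand theorem [19] states that nonnegative demands in a bipartite graph can be met from nonnegative supplies if no set of demand nodes asks for more than its neighbors supply. It gives numbers $f_{ij}\ge0$, zero off the edges, with
$$\sum_if_{ij}\ge d_j\alpha_j+\gamma/m,\qquad\sum_jf_{ij}\le d_i\alpha_i-\gamma/m .$$

Put $M_{ij}=\lceil e^{Tf_{ij}}\rceil$. The set $\mathcal A_i$ has at least $c_0e^{Td_i\alpha_i}$ elements, with $c_0$ absolute. So for a large $T$ depending only on $A$,
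$$\prod_iM_{ij}\ge C_0e^{Td_j\alpha_j}(1+T\alpha_j),\qquad\prod_jM_{ij}\le|\mathcal A_i| .$$

Encode each hidden mode $j$ by Lemma 2. Split its symbol injectively into pieces of sizes $M_{ij}$. Pack the pieces assigned to carrier $i$ injectively into one digit, and send it by Lemma 3. C2 reverses these maps, choosing arbitrarily if a guess is outside their range.

Every carrier that serves $j$ has $\ell_i\le\delta_j$. By a union bound, the hypothesis of Lemma 2 holds with $D=\lceil\delta_j/T\rceil$. Since $|\Lambda_j|^D\le Ce^{\alpha_j\delta_j}$, we obtain (16).

In both cases all second moments are finite, and the expected stage cost has upper limit at most $C\tau$. This proves the upper bound and mean-square boundedness.

### Lower bound

Let $\tau\ge1$ be finite and infeasible, and consider a strategy of finite cost $J$. Since $J\ge c$ always, it suffices to prove $J\ge c\tau$. If $\tau<J^c$, this follows from Lemma 4.

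Otherwise $J^c\le\tau<J^d$, and (5) fails at some $t\ge0$. Define:

- $\mathcal D$, the hidden modes with $\delta_j\le t$;
- $\mathcal R$, the readable modes with $\ell_i\le t$;
- $\mathcal M$, the modes of $\mathcal R$ that are not writable;
- $\mathcal S=\mathcal D\cup\mathcal M$.

The carriers counted in (5) form the set $\mathcal R\setminus\mathcal M$. Hence
$$\mathcal E(\mathcal S)\ge\mathcal E(\mathcal R)+\gamma. \tag{17}$$

We choose four numbers in order: a large integer $T$, a small $\theta\le c_1$, a large integer $D$, and a small $\eta\le\theta$. They depend only on the plant data. In this part $C$ does not depend on them unless a subscript says so. Suppose, for a contradiction, that $J\le\eta^2\tau$.

Apply Lemma 4 with $q_i=\theta/\bar g_i$ on $\mathcal S$ and $q_i=0$ elsewhere. All entropies and mutual informations below are conditional on $\mathcal G$. Since $b_ig_i\sqrt\tau<1$ for every mode,
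$$g_i\langle\mu^{(i)}+w^{(i)}\rangle\le C\theta. \tag{18}$$

For $r<m$, the measurement $z_{k+r}$ therefore differs from $GA^rs_k$ by a term of seminorm at most $C$. When $g_i>0$, the polynomial construction in Lemma 1 estimates $s^{(i)}_k$ from $z_{[k,k+m)}$ with error at most $C/g_i$. By (18), the same holds for $s^{(i)}_{k+m}$. Thus
$$g_i\langle e^{(i)}\rangle\le C\quad\text{for every mode } i. \tag{19}$$

**Step 1: counting information in two ways.** Put $d=\lceil t\rceil+D$ and $K=T+d$. For $k<l$ define
$$I_{k,l}=I(w_k;z_l\mid w_{<k},z_{<l})\ge0 .$$
The noise $w_k$ is independent of $(\mathcal G,w_{<k},z_{\le k})$. The state $s_l$ is determined by $(\mathcal G,w_{<l},z_{<l})$. The chain rule therefore gives, for $n\ge K$,
$$\begin{aligned}
\mathrm{Dem}_n&:=\sum_{k=n}^{n+T-1}\ \sum_{l=k+1}^{n+K-1}I_{k,l}=I(w_{[n,n+T)};\,w_{<n},z_{<n+K}),\\
\mathrm{Sup}_n&:=\sum_{l=n}^{n+T-1}\ \sum_{k=n-K}^{l-1}I_{k,l}=h(z_{[n,n+T)}\mid w_{<n-K},z_{<n})-Th(\nu_0).
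\end{aligned}$$
All terms are finite, because $z$ has finite variance.

Each term of a demand sum has $l-k\le K$ and occurs in at most $T$ demand sums. If $l\ge K+T$, it occurs in $T$ supply sums. Hence
$$\sum_{n=K+T}^{N}\mathrm{Dem}_n\le\sum_{n=K}^{N+K}\mathrm{Sup}_n. \tag{20}$$

**Step 2: the demand is large.** For $j\in\mathcal S$ let
$$\Xi^{(j)}_n=\sum_{r<T}\lambda_j^{T-1-r}w^{(j)}_{n+r}.$$
These vectors are independent across $j$ and isotropic. Each coordinate has variance at least $q_j^2e^{2\alpha_j(T-1)}$.

From $(\mathcal G,w_{<n},z_{<n+K})$ one can compute $\lambda_j^{-d}\hat s^{(j)}_{n+K}-\lambda_j^Ts^{(j)}_n$. By (10), this differs from $\Xi^{(j)}_n$ by
$$\Delta^{(j)}_n=-\lambda_j^{-d}e^{(j)}_{n+K}+\sum_{r=T}^{K-1}\lambda_j^{T-1-r}w^{(j)}_{n+r}+\sum_{r<K}\lambda_j^{T-1-r}\mu^{(j)}_{n+r}. \tag{21}$$

No mode of $\mathcal S$ is writable, so $b_j\sqrt\tau<1/\bar g_j$. From (11) and (19), respectively,
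$$\begin{aligned}
\langle e^{(j)}\rangle&\le C\bar b_j\sqrt\tau=Ce^{\alpha_j\delta_j}/\bar g_j&&(j\in\mathcal D),\\
\langle e^{(j)}\rangle&\le C/g_j=Ce^{\alpha_j\ell_j}b_j\sqrt\tau&&(j\in\mathcal M).
\end{aligned}$$
In both cases $\langle e^{(j)}\rangle\le Ce^{\alpha_jt}/\bar g_j$. The three terms of (21) thus have seminorms at most
$$Ce^{-\alpha_jD}/\bar g_j,\qquad Cq_j,\qquad C\eta e^{\alpha_jT}/\bar g_j .$$
For $D$ large and $\eta$ small, $\langle\Delta^{(j)}\rangle\le Cq_j$.

Data processing gives $\mathrm{Dem}_n\ge h(\Xi_n)-h(\Delta_n)$. Apply (7) with $\Sigma=\mathrm{diag}(q_j^2I)$ to obtain
$$\mathrm{Dem}_n\ge(T-1)\mathcal E(\mathcal S)-\sum_{j\in\mathcal S}\frac{\mathbb E|\Delta^{(j)}_n|^2}{2q_j^2}.$$
So the lower time average of $\mathrm{Dem}_n$ is at least $T\mathcal E(\mathcal S)-C$.

**Step 3: the supply is small.** An observer who knows $(\mathcal G,w_{<n-K},z_{<n})$ knows both $\hat s_n$ and $s_{n-K}$. Let it estimate $s_n^{(i)}$ as follows, and call the error $f_n^{(i)}$.

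- If $i\in\mathcal R$, use $\hat s^{(i)}_n$. By (19), $g_i\langle f^{(i)}\rangle\le C$.
- If $i$ is unstable and not readable, use $\hat s^{(i)}_n$. By (11), $g_i\langle f^{(i)}\rangle\le C\eta\, g_i\bar b_i\sqrt\tau\le C\eta$.
- If $i$ is readable with $\ell_i>t$, use $\lambda_i^Ks^{(i)}_{n-K}$. Here $q_i=0$, so $g_i\langle f^{(i)}\rangle\le C\eta e^{\alpha_iK}g_ib_i\sqrt\tau\le C\eta e^{\alpha_i(T+D+1)}$.
- If $i$ is stable, use $\lambda_i^Ks^{(i)}_{n-K}$. Then $g_i\langle f^{(i)}\rangle\le C\eta$.

Let $O_i$ be the stack of the matrices $GA^r\Pi_i'$ for $r<T$. After subtraction of a term known to the observer, $z_{[n,n+T)}$ becomes
$$\tilde z_n=\sum_{i\in\mathcal R}O_if^{(i)}_n+\nu_{[n,n+T)}+\varrho_n .$$
The remainder $\varrho_n$ collects the other errors and the response to $\mu+w$ within the block. By (18) and the bounds just listed, $\langle\varrho\rangle\le C_T\theta+C_{T,D}\eta$. We choose $\theta$ and $\eta$ so that this is at most $T^{-1/2}$.

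Put $\Sigma=I+\sum_{i\in\mathcal R}g_i^{-2}O_iO_i'$. For $i\in\mathcal R$, the matrix $O_i$ has $d_i$ columns and norm at most $Cg_ie^{\alpha_iT}$. The identity $\det(I+MM')=\det(I+M'M)$ and Hadamard's inequality give
$$\tfrac12\log\det\Sigma\le T\mathcal E(\mathcal R)+C .$$
Moreover $\|\Sigma^{-1/2}O_i\|\le g_i$, and $f_n$ is independent of $\nu_{[n,n+T)}$. Hence
$$\langle\Sigma^{-1/2}\tilde z\rangle^2\le\big(\sqrt{m_0T+C}+T^{-1/2}\big)^2\le m_0T+C .$$
Now use (7) and $h(\nu_0)=\frac{m_0}2\log(2\pi e)$. The upper time average of $\mathrm{Sup}_n$ is at most $T\mathcal E(\mathcal R)+C$.

Steps 2 and 3, with (17) and (20), give $T\gamma\le C$. This is false for large $T$. Therefore $J>\eta^2\tau$. ∎

## Appendix B: Proof of Theorem 2

Suppose $\mathcal J^L$ is finite. At that level, either no mode is hidden or Case 1 of Appendix A applies. The strategy constructed there is then linear, which proves the upper bound.

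For the lower bound, Lemma 4 settles the case $\mathcal J^L=J^c$. Otherwise take a finite $\tau$ with $J^c\le\tau<\mathcal J^L$. Then $b_ig_i\sqrt\tau<1$ for every mode, and some mode $j$ is hidden. We show that a linear strategy of finite cost has $J\ge c\tau/\log(e\tau)$. The claim follows by letting $\tau\uparrow\mathcal J^L$.

We choose a large integer $T$, a small $\theta\le c_1$ and a large $M$, all depending only on the plant data. Again $C$ does not depend on them. Put $N=\lceil M\log(e\tau)\rceil$, and suppose that $NTJ\le\theta^4\tau$.

Apply Lemma 4 with $q_j=\theta/\bar g_j$ and all other $q_i=0$. All variables are jointly Gaussian, and all entropies are conditional on $\mathcal G$.

**Step 1: a window with small inputs.** For stable $i$, (10) and (11) give $\langle s^{(i)}\rangle\le Cb_i\sqrt J$. Consider the sum of the quantities
$$\frac{\|\mu_k^{(i)}\|_2^2}{b_i^2}\ \ (\text{all }i),\qquad\frac{\|s_k^{(i)}\|_2^2}{b_i^2}\ \ (i\text{ stable}),\qquad\frac{\|e^{(j)}_k\|_2^2}{\bar b_j^2}.$$
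Terms with $b_i=0$ have zero numerator and are omitted. The upper time average of this sum is at most $CJ$. So there is a window $[k_0,k_0+NT]$ throughout which
$$\|\mu^{(i)}_k\|_2\le C\theta^2b_i\sqrt\tau,\qquad\|s^{(i)}_k\|_2\le C\theta^2b_i\sqrt\tau\ \ (i\text{ stable}),\qquad\|e^{(j)}_k\|_2\le C\theta^2\bar b_j\sqrt\tau. \tag{22}$$

**Step 2: two entropies that stay close.** For unstable $i\ne j$, choose a finite $\varsigma_i>0$ with $\theta b_i\sqrt\tau\le\varsigma_i\le\theta/g_i$. Put $\varsigma_j=q_j(|\lambda_j|^2-1)^{-1/2}$. Since $j$ is not writable, all $i\in\mathcal U$ satisfy
$$g_i\varsigma_i\le C\theta,\qquad\|\mu^{(i)}_k\|_2\le C\theta\varsigma_i,\qquad\|w_k^{(i)}\|_2\le C\varsigma_i \tag{23}$$
on the window.

Let $\xi$ be an independent standard Gaussian vector. For $\mathcal V=\mathcal U$ and for $\mathcal V=\mathcal U\setminus\{j\}$, define
$$\psi_k=\big(s^{(i)}_k/\varsigma_i+\xi^{(i)}\big)_{i\in\mathcal V},\qquad F_{\mathcal V}(k)=h(z_{<k},\psi_k)-kh(\nu_0).$$
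The difference of these two functions is the entropy of $\psi^{(j)}_k$ given $z_{<k}$ and the other components of $\psi_k$. It lies between $h(\xi^{(j)})$ and $h(e^{(j)}_k/\varsigma_j+\xi^{(j)})$. By (22), on the window,
$$0\le F_{\mathcal U}(k)-F_{\mathcal U\setminus\{j\}}(k)\le C\log(e\tau). \tag{24}$$

**Step 3: each entropy is locally almost convex.** Fix $\mathcal V$, an interval $[k,k+2T]$ in the window, and $0\le r\le2T$. Up to a term independent of $r$, the value $F_{\mathcal V}(k+r)$ equals
$$h(z_{[k,k+r)},\psi_{k+r}\mid z_{<k})-rh(\nu_0). \tag{25}$$
Let $\psi^\circ$ be $\psi_{k+r}$ with the contributions of $\mu_k,\dots,\mu_{k+r-1}$ deleted. By (23), $\|\psi_{k+r}-\psi^\circ\|_2\le C_T\theta$.

For $l<r$, approximate the components of $s_{k+l}$ as follows:

- by $\lambda_i^{l-r}\varsigma_i\psi^{(i)}_{k+r}$ if $i\in\mathcal V$;
- by $0$ if $i$ is stable;
- by $\lambda_j^l\hat s^{(j)}_k$ if $i=j\notin\mathcal V$.

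In each case, $g_i$ times the error has norm at most $C_T\theta$. This follows from (22) and (23), using $g_j\bar b_j\sqrt\tau<1$ in the last case.

Subtract $G$ times these approximations from the $z_{k+l}$. This does not change (25). It turns the vector there into $(\nu_{[k,k+r)},\psi^\circ)+\varrho$, where $\|\varrho\|_2\le C_T\theta$.

The conditional covariance $\Sigma$ of $(\nu_{[k,k+r)},\psi^\circ)$ is at least $I$. By the triangle inequality, the conditional covariance of the perturbed vector lies between $(1-C_T\theta)^2\Sigma$ and $(1+C_T\theta)^2\Sigma$. Both vectors are Gaussian, so for small $\theta$ their conditional entropies differ by at most one. This is the step that requires a linear strategy.

The vector $\nu_{[k,k+r)}$ is independent of $(\psi^\circ,z_{<k},\mathcal G)$. The conditional covariance of $\psi^\circ$ is $A^rP(A^r)'+E_r$, with all matrices restricted to $\mathcal V$. Here $P\ge0$ does not depend on $r$. The matrix $E_r$ is $I$ on the modes other than $j$. By the choice of $\varsigma_j$, it is $|\lambda_j|^{2r}I$ on mode $j$.

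The matrix $A^{-r}E_r(A^{-r})'$ is diagonal. Expansion in principal minors therefore gives
$$\det\big(A^rP(A^r)'+E_r\big)=\sum_S\det(P_S)\,e^{2r\sigma_S}.$$
The sum runs over at most $2^m$ sets $S$ of coordinates. Its coefficients are nonnegative, and that of the empty set is one. The exponents $\sigma_S$ belong to the set $\Omega_{\mathcal V}$, where
$$\Omega_{\mathcal U\setminus\{j\}}=\Big\{\sum_{i\in\mathcal U\setminus\{j\}}n_i\alpha_i:\ n_i\in\{0,\dots,d_i\}\Big\},\qquad\Omega_{\mathcal U}=\Omega_{\mathcal U\setminus\{j\}}+d_j\alpha_j .$$
Replace the sum by its largest term. We find that, on $[k,k+2T]$, the function $F_{\mathcal V}$ is within $C$ of a convex piecewise linear function with slopes in $\Omega_{\mathcal V}$.

**Step 4: the two entropies drift apart.** By Assumption 1, the two slope sets are disjoint, and distinct elements of their union differ by at least $\gamma$. Put $k_n=k_0+nT$ and
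$$a_n=\big(F_{\mathcal V}(k_{n+1})-F_{\mathcal V}(k_n)\big)/T .$$
For $1\le n<N$, let $\sigma_n\in\Omega_{\mathcal V}$ be the right slope at $k_n$ of the convex approximation on $[k_{n-1},k_{n+1}]$. For large $T$, convexity gives
$$\sigma_n-\gamma/4\le a_n\le\sigma_{n+1}+\gamma/4\qquad(1\le n\le N-2). \tag{26}$$
Since distinct slopes differ by at least $\gamma$, the sequence $\sigma_n$ is nondecreasing. It therefore changes fewer than $2^m$ times.

This holds for both choices of $\mathcal V$. So there is a run of at least $(N-1)/2^{m+1}$ consecutive indices on which both sequences are constant. Their two values differ by at least $\gamma$. By (26), the difference $F_{\mathcal U}-F_{\mathcal U\setminus\{j\}}$ changes along this run by at least
$$\frac{T\gamma}{2}\Big(\frac{N-1}{2^{m+1}}-1\Big)$$
in absolute value. For large $M$ this contradicts (24). Hence $J>\theta^4\tau/(NT)\ge c\tau/\log(e\tau)$.

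Finally, suppose the expected stage cost converges. By the last sentence of Lemma 4, the weaker hypothesis $J\le\theta^4\tau$ already gives (22) at all large times. The same contradiction shows that $J\ge c\tau$. ∎
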